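\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the $Q_0$-Characterization of\\
Rank-One Multiplicative Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\mathbb{R}^{n\times n}$ have rank one, and let $M_A(X)=AXA^T$ act
on the real symmetric matrices. Sivakumar recently proved that every feasible
semidefinite linear complementarity problem for $M_A$ is solvable (the
$Q_0$-property) if and only if $A$ is symmetric. We prove each direction in a
few lines. If $A=xy^T$ with $x,y$ \emph{linearly independent}, the choice
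$Q=yy^T-xx^T$ gives a feasible problem whose complementarity gap is at least
$1$ at every feasible point. If $A$ is \emph{symmetric}, one application of
the Cauchy--Schwarz inequality leads to a solution. The known Moore--Penrose
formula for a solution follows as a corollary.
\end{abstract}

\section{Introduction}
This note concerns a theorem of Sivakumar \cite[Theorems 3.1 and 4.3]{Siv}:
\emph{for a real square matrix $A$ of rank one, the map $M_A(X)=AXA^T$ has the
$Q_0$-property if and only if $A$ is symmetric.} Here, the $Q_0$-property
means that the semidefinite complementarity problems of the map can be solved
whenever they are feasible; Section~2 gives the definitions. The only earlier
proof that we know is the original one, which takes several pages of case
distinctions, eigenvalue arguments and determinant computations. We give a
proof that needs none of these. It consists of Theorem~\ref{thm:no}, for
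nonsymmetric $A$, and Theorem~\ref{thm:yes}, for symmetric $A$, and it uses no
result from complementarity theory.

\section{Background, Notation and Preliminaries}
\subsection{The linear complementarity problem}
Given $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the \emph{linear
complementarity problem} asks for a vector $x$ such that $x$ and $Mx+q$ are
entrywise nonnegative and orthogonal; see \cite{CPS}. One calls $M$ a
\emph{$Q$-matrix} if such an $x$ exists for every $q$, and a
\emph{$Q_0$-matrix} if it exists whenever the nonnegativity conditions alone
can be met. Among matrices of rank one, the $Q$-matrices are those with all
entries positive \cite{SST}.

\subsection{The semidefinite linear complementarity problem}
Let $\mathbb{S}^n$ be the space of real symmetric matrices of order $n$, with
$\langle X,Y\rangle=\operatorname{tr}(XY)$, so that
$\langle X,vv^T\rangle=v^TXv$. Positive semidefiniteness is written
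$X\succeq0$. The range and the null space of $W$ are $\mathcal{R}(W)$ and
$\mathcal{N}(W)$.

\begin{definition}
Let $\mathcal{L}:\mathbb{S}^n\to\mathbb{S}^n$ be linear and let
$Q\in\mathbb{S}^n$. A matrix $X$ is \emph{feasible} for the problem
$\mathrm{SDLCP}(\mathcal{L},Q)$ if $X\succeq0$ and $\mathcal{L}(X)+Q\succeq0$.
It is a \emph{solution} if, in addition, the \emph{gap}
$\langle X,\mathcal{L}(X)+Q\rangle$ is zero. The map $\mathcal{L}$ has the
\emph{$Q$-property} if a solution exists for every $Q$, and the
\emph{$Q_0$-property} if a solution exists for every $Q$ that admits a
feasible matrix.
\end{definition}

We shall use two textbook facts about a matrix $W\succeq0$.
\begin{enumerate}
\item $\mathcal{R}(W)=\mathcal{N}(W)^\perp$.
\item (Cauchy--Schwarz) $(p^TWv)^2\le(p^TWp)(v^TWv)$ for all
$p,v\in\mathbb{R}^n$.
\end{enumerate}

Semidefinite analogues of the classical matrix classes were developed by Gowda
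and Song \cite{GS}. The rank-one maps with the $Q$-property were determined by
Pratihar, Gowda and Sivakumar \cite{PGS}, in the wider setting of Euclidean
Jordan algebras.

\subsection{The multiplicative map}
For $A\in\mathbb{R}^{n\times n}$ and $X\in\mathbb{S}^n$, put $M_A(X)=AXA^T$.
A matrix of rank one has the form $A=xy^T$ with $x,y\neq0$, and then
\begin{equation}\label{eq:M}
M_A(X)=(y^TXy)\,xx^T.
\end{equation}
Such an $A$ is symmetric exactly when $x$ and $y$ are linearly dependent, that
is, when $A=\pm uu^T$ for some $u\ne0$. If $n\ge2$, then $Q=-I$ admits no
feasible matrix, so these maps never have the $Q$-property. The $Q$-property
of $M_A$ is characterized for symmetric $A$ in \cite{PSS}, and for normal $A$
in \cite{BP}.

Our two arguments are related to those of \cite{Siv} as follows.
\begin{itemize}
\item \textbf{Theorem~\ref{thm:no}} treats independent $x,y$. In \cite{Siv},
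these vectors are orthonormalized, and a counterexample is built for each of
two cases, the second of which splits again. On completing a square, both
counterexamples turn out to have the form $b\,yy^T-a\,xx^T$ with $a,b>0$, so
ours belongs to the same family. The simplification is to keep $x$ and $y$ as
they are and to bound the gap directly, which removes all the cases.

\item \textbf{Theorem~\ref{thm:yes}} treats $A=\pm uu^T$. The idea of taking
the least $\lambda$ with $Q+\lambda uu^T\succeq0$, and of forming a solution
from a null vector of that matrix, is due to \cite{Siv}. There, the null
vector is obtained by computing $\lambda$ from the spectral decomposition of
$Q$ \cite[Theorems 4.1 and 4.2]{Siv}. We observe that minimality alone
supplies the vector. The step that we use for this, namely that
$W-\varepsilon uu^T\succeq0$ for small $\varepsilon$ when $W\succeq0$ and
$u\in\mathcal{R}(W)$, is classical. It is an elementary case of Douglas's
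lemma \cite{Dou}, and we include its one-line proof.
\end{itemize}

\section{The $Q_0$-property fails when the rank-one matrix $A$ is
nonsymmetric}
One formula for $Q$ serves for all such matrices.

\begin{theorem}\label{thm:no}
Let $A=xy^T$, where $x,y\in\mathbb{R}^n$ are linearly independent, and let
$Q=yy^T-xx^T$. Then $\mathrm{SDLCP}(M_A,Q)$ is feasible and has no solution.
Hence $M_A$ lacks the $Q_0$-property.
\end{theorem}

\begin{proof}
For $X\succeq0$, put $t:=y^TXy$. By \eqref{eq:M},
\[
W:=M_A(X)+Q=(t-1)\,xx^T+yy^T.
\]
The matrix $X=I/(y^Ty)$ has $t=1$, so it is feasible. Now let $X$ be any
feasible matrix. By independence, there is a vector $z$ with $x^Tz=1$ and
$y^Tz=0$. Then $t-1=z^TWz\ge0$, and therefore
\[
\langle X,W\rangle=(t-1)\,x^TXx+t\ge1. \qedhere
\]
\end{proof}

\section{The $Q_0$-property holds when the rank-one matrix $A$ is symmetric}
We turn to the converse.

\begin{theorem}\label{thm:yes}
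Let $A=\pm uu^T$, where $0\ne u\in\mathbb{R}^n$. Then every feasible problem
$\mathrm{SDLCP}(M_A,Q)$ has a solution; that is, $M_A$ has the $Q_0$-property.
\end{theorem}

\begin{proof}
Since $M_A(X)=(u^TXu)\,uu^T$, feasibility shows that the closed set
$\{t\ge0: Q+t\,uu^T\succeq0\}$ is nonempty. Let $\lambda$ be its least
element, and put $W:=Q+\lambda uu^T\succeq0$. If $\lambda=0$, then $X=0$ is a
solution, so let $\lambda>0$.

If $u=Wp$ for some $p$, the Cauchy--Schwarz inequality gives
\[
(u^Tv)^2\le(p^TWp)(v^TWv)\qquad\text{for all }v\in\mathbb{R}^n.
\]
Then $W-\varepsilon uu^T\succeq0$ for all small $\varepsilon>0$, contrary to
the minimality of $\lambda$. Hence
$u\notin\mathcal{R}(W)=\mathcal{N}(W)^\perp$, and there is a vector $z$ with
\begin{equation}\label{eq:z}
Wz=0,\qquad u^Tz=1.
\end{equation}
The matrix $X:=\lambda zz^T\succeq0$ satisfies $M_A(X)+Q=W\succeq0$ and
$\langle X,W\rangle=\lambda z^TWz=0$, so it is a solution.
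\end{proof}

The characterization is now proved, and nothing below is needed for it. We
first show that the explicit solution of \cite{Siv}, and the facts about $Q$
from which it was derived there, can be read off from \eqref{eq:z}. Of the
Moore--Penrose inverse $Q^\dagger$, we need only that $QQ^\dagger u=u$ for
$u\in\mathcal{R}(Q)$.

\begin{corollary}[{\cite[Section 4]{Siv}}]\label{cor:formula}
Let $A=\pm uu^T$, let $\mathrm{SDLCP}(M_A,Q)$ be feasible with $Q\nsucceq0$,
and let $\lambda$ be as above. Then $u\in\mathcal{R}(Q)$,
$u^TQ^\dagger u=-1/\lambda<0$, and
\[
X=\lambda^3\,(Q^\dagger u)(Q^\dagger u)^T
\]
is a solution. Moreover, $Q$ has exactly one negative eigenvalue, counted with
multiplicity.
\end{corollary}

\begin{proof}
As $Q\nsucceq0$, we have $\lambda>0$. By \eqref{eq:z}, $Qz=-\lambda u$. So
$u\in\mathcal{R}(Q)$, and $w:=Q^\dagger u$ satisfies $Qw=u$. It follows that
\[
-\lambda\,u^Tw=z^TQw=z^Tu=1
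\qquad\text{and}\qquad
Ww=u+\lambda(u^Tw)u=0.
\]
Thus \eqref{eq:z} holds with $-\lambda w$ in place of $z$, which gives the
solution $\lambda^3ww^T$. Finally, $v^TQv=v^TWv\ge0$ whenever $u^Tv=0$, so $Q$
cannot be negative definite on a subspace of dimension two.
\end{proof}

\begin{example}
Take $u=(1,1)^T$ and $Q=\operatorname{diag}(-1,2)$. The matrix $Q+t\,uu^T$ has
trace $2t+1$ and determinant $t-2$. So $\lambda=2$, and the proof of
Theorem~\ref{thm:yes} produces
\[
W=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad
z=\begin{pmatrix}2\\-1\end{pmatrix},\qquad
X=\begin{pmatrix}8&-4\\-4&2\end{pmatrix}.
\]
Here $u^TQ^{-1}u=-1/2$, in agreement with Corollary~\ref{cor:formula}.
\end{example}

Lastly, both arguments still work when $yy^T$ and $xx^T$ are replaced by
positive semidefinite matrices of any rank. Symmetry of $A$ then becomes an
inclusion of null spaces.

\begin{proposition}
Let $B,C\succeq0$ be nonzero. The map $\mathcal{L}(X)=\langle B,X\rangle\,C$
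has the $Q_0$-property if and only if
$\mathcal{N}(B)\subseteq\mathcal{N}(C)$.
\end{proposition}

\begin{proof}
Suppose that $Bz=0$ and $Cz\ne0$, so that $z^TCz>0$. Take $Q:=B-C$. With
$t:=\langle B,X\rangle$, we have $W:=\mathcal{L}(X)+Q=(t-1)C+B$, so
$X=I/\operatorname{tr}B$ is feasible. For any feasible $X$, the inequality
$z^TWz\ge0$ gives $t\ge1$, whence
$\langle X,W\rangle=(t-1)\langle X,C\rangle+t\ge1$.

Conversely, let $\mathcal{N}(B)\subseteq\mathcal{N}(C)$ and let
$\mathrm{SDLCP}(\mathcal{L},Q)$ be feasible. Take the least $\lambda\ge0$ with
$W:=Q+\lambda C\succeq0$; as before, we may assume that $\lambda>0$. The matrix
$W$ is positive definite on $\mathcal{N}(W)^\perp$. So, if $C$ vanished on
$\mathcal{N}(W)$, we would have $W-\varepsilon C\succeq0$ for small
$\varepsilon>0$, contrary to minimality. Hence some $z\in\mathcal{N}(W)$ has
$Cz\ne0$, and thus $Bz\ne0$. Scale $z$ so that $z^TBz=1$. Then
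$X=\lambda zz^T$ satisfies $\mathcal{L}(X)+Q=W$ and $\langle X,W\rangle=0$.
\end{proof}

\end{document}
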